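\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\grad}{grad}
\newtheorem{prop}{Proposition}

\title{Hybrid Observers on Manifolds with Global Asymptotic Stability: Three Modes Suffice under Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines when a local observer can be made global by logic alone, with no additional continuous state and no reset of the estimate. The plant is smooth and evolves on the product of a closed connected manifold and a Euclidean space, of total dimension at least two. Its state stays in a known compact set, and its inputs form a closed, shift-invariant class of uniformly bounded and uniformly Lipschitz signals. We prove that a given uniformly convergent local observer can be made uniformly and robustly global with finitely many modes if and only if the plant is uniformly detectable. Three modes always suffice. Two suffice when the Euler characteristic vanishes and no input makes the output independent of the state. On a compact manifold one mode never suffices, and on an orientable one with nonzero Euler characteristic some plants need three. In particular, one bit makes the complementary filter on $\SO$ globally exponentially stable with an unbiased gyro and a single direction of known excitation level. The construction establishes existence and is not optimized for implementation.
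\end{abstract}

\section{Introduction}

Attitude observers can be classified by the space in which their state evolves. Those that treat a rotation matrix as a point of a linear space can converge globally, even from one time-varying direction~\cite{Batista}, but their state leaves the rotation group. Those designed on $\SO$, such as the complementary filter~\cite{Mahony}, respect the geometry, but a smooth design of this type cannot be globally asymptotically stable~\cite{Bhat}.

Wu, Kaufman and Lee~\cite{WKL} proposed an economical way around this restriction, building on hybrid attitude control~\cite{Mayhew,Lee}. They keep the complementary filter as a nominal mode and add two modes that expel the estimate from its undesired equilibria. The estimate never jumps, and the only new state is a logic variable with three values. Global exponential stability with two modes was obtained in~\cite{BAT}. Both designs switch by comparing error functions evaluated from the present measurement, and both assume that this measurement determines the attitude.

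An observer is needed most when that assumption fails. For a single direction or for scalar measurements, the observers on $\SO$ in~\cite{Trumpf,Yi,MelisA,MelisB} are local, regional or almost global. The global hybrid designs for velocity-aided and intermittent measurements in~\cite{BT,WT} carry auxiliary continuous states, and the former also resets the estimate.

The situation is similar for general nonlinear systems. Observers with the dimension of the plant converge locally under an infinitesimal detectability condition~\cite{SP2}, but their semiglobal theory requires a restrictive geodesic convexity property~\cite{SP3}. Other designs enlarge the continuous state~\cite{AP,BM}. The closest work to ours is~\cite{APN}, where a local observer is made global by uniting it with a second observer that is already approximately global.

This paper shows that the architecture of~\cite{WKL} needs neither instantaneous reconstruction nor a second observer. We consider plants on $M=M_0\times\R^\ell$, with $M_0$ closed and connected and $\dim M\ge2$, whose states are bounded and whose inputs are bounded and Lipschitz. For any uniformly convergent local observer we prove the following.
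\begin{itemize}
\item It can be made global with finitely many modes if and only if the plant is uniformly detectable, and then three modes suffice.
\item Two modes suffice if the Euler characteristic $\chi(M_0)$ is zero and the sensor is never blind.
\item On compact orientable manifolds these numbers cannot be lowered in general.
\end{itemize}
Thus the number of modes needed does not grow with the dimension, the complexity of the dynamics, or the time required to distinguish two states. To our knowledge, the case $M=\SO$ gives the first global observer from a single direction whose state is only a rotation matrix and a logic variable.

The idea is that an estimate known to be wrong can serve as memory. The expelling modes drive it through a finite family of tracks, so that its position records a quantized history of the measurements, and the last track ends near the true state. Simulating an automaton by a flow is classical~\cite{Branicky}, and the result is similar in spirit to M{\aa}rtensson's theorem in adaptive control~\cite{Martensson}. The difficulty here is that the memory occupies the same space as the estimate. If the nominal mode were abandoned in the middle of a track, the observer would read a false history, and this could recur forever. We prevent it by a small perturbation of the nominal flow.

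Section II formulates the problem, and Section III treats the local observer and the necessary conditions. The hybrid observer is constructed in Section IV, and examples follow in Section V.

\section{Problem Formulation}

Let $M=M_0\times\R^\ell$, where $\ell\ge0$ and $M_0$ is a compact connected manifold without boundary, possibly a point. Assume $n=\dim M\ge2$, and let $d$ be the distance of a product Riemannian metric. The plant is
\begin{align}
\dot x=f(x,u),\qquad y=h(x,u)\in\R^p, \label{eq:plant}
\end{align}
where $f$ and $h$ are smooth on $M\times\R^m$.

The input $u$ collects all known signals, such as gyro readings and reference directions. It belongs to a nonempty class $\U$ of functions on $[0,\infty)$ with a common bound and a common Lipschitz constant. The class is closed under forward time shifts and under uniform limits on bounded intervals. The state lies in a nonempty compact set $K\subset M$ that is forward invariant for every $u\in\U$. When $M$ is compact, one may take $K=M$.

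A \emph{motion} is a solution of \eqref{eq:plant} with $x(0)\in K$ and $u\in\U$. Its \emph{signal} is $w=(y,u)$. Time shifts of motions are motions, and the set $W$ of all values of their signals is compact. Let $L$ be a common Lipschitz constant of $x(\cdot)$ and $w(\cdot)$. The observer receives a continuous signal $\tw$, which may differ from $w$ by noise.

The plant is \emph{detectable} if for every $\eps>0$ there is $T>0$ such that any two motions with the same signal on $[0,T]$ satisfy $d(x(T),x'(T))\le\eps$. This is the uniform notion meant throughout.

The residual of an estimate $z\in M$ is
\begin{align}
r(z,w)=|y-h(z,u)|+d(z,K).
\end{align}
The sensor is \emph{never blind} if $r(\cdot,w)\not\equiv0$ for each $w\in W$. This is automatic if $K\ne M$. If $K=M$, it means that $h(\cdot,u)$ is nonconstant for each value of the input.

A \emph{hybrid observer with $j$ modes} has state $(z,q)\in M\times\{0,\dots,j-1\}$ and dynamics
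\begin{alignat}{2}
\dot z&=F_q(z,\tw),&\qquad (z,\tw)&\in\C_q, \label{eq:flow}\\
q^+&=\mathcal{G}_q(z,\tw),& (z,\tw)&\in\D_q. \label{eq:jump}
\end{alignat}
Here $F_q$ is smooth, $\mathcal{G}_q$ is continuous on $\D_q$, and the closed sets $\C_q,\D_q$ cover $M\times\R^{p+m}$. The mode is constant along flows, and $z$ is unchanged at jumps. Solutions are understood as in~\cite{GST}. On $\C_q\cap\D_q$ they need not be unique, and our statements concern all of them.

\section{Local Observer on $M$}

\subsection{Local Observer and Its Globalization}

A smooth system $\dot z=F(z,w)$ on $M$ is a \emph{local observer} if there are $\rho>0$ and a class-$\mathcal{KL}$ function $\beta$ such that, along every motion,
\begin{align}
d(z(t),x(t))\le\beta\big(d(z(0),x(0)),t\big) \label{eq:local}
\end{align}
for all $t\ge0$, whenever $d(z(0),x(0))\le\rho$. Taking $z(0)=x(0)$ gives
\begin{align}
F(z,w)=f(z,u)\quad\text{if } w\in W,\ r(z,w)=0. \label{eq:cons}
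\end{align}

A hybrid observer is a \emph{globalization} of $F$ if there are positive constants $\delta,\nu,T_*,J_*,B_*$ with the following properties.
\begin{itemize}
\item[(G1)] The set $\{r<\delta\}$ does not meet $\D_0$, and $F_0=F$ on it.
\item[(G2)] For every motion, every $\tw$ with $|\tw-w|\le\nu$, and every initial $(z,q)$, each maximal solution exists for all $t\ge0$ and jumps at most $J_*$ times. Its error $d(z,x)$ never exceeds the initial error by more than $B_*$. For all $t\ge T_*$,
\[
q=0,\qquad r(z,\tw)<\delta,\qquad d(z,x)\le\rho.
\]
\end{itemize}

After time $T_*$, a globalization is therefore exactly the given observer, with the same response to noise. Without noise,
\begin{align}
d(z(t),x(t))\le\beta(\rho,t-T_*)\quad\text{for } t\ge T_*. \label{eq:conv}
\end{align}
By (G1) and \eqref{eq:local}, a solution that starts in mode $0$ with a small error never jumps. Hence $\{z=x,\ q=0\}$ is uniformly globally asymptotically stable. If $\beta(s,t)=cse^{-\lambda t}$, treating such solutions by \eqref{eq:local} and all others by (G2) gives, for some $C$,
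\begin{align}
d(z(t),x(t))\le Ce^{-\lambda t}\big(d(z(0),x(0))+q(0)\big). \label{eq:GES}
\end{align}
This is global exponential stability at the rate of the local observer.

\subsection{Consequences of Detectability}

The construction uses detectability only through the following estimates.

\begin{prop}\label{prop:est}
Let $F$ be a local observer of a detectable plant. For every sufficiently small $\delta\in(0,1/5]$, there are $\eps\in(0,\rho]$, $\eta\in(0,\delta]$ and $T_0,T>0$ such that the following hold for every motion and every $\tw$ with $|\tw-w|\le\eta$.
\begin{itemize}
\item[(a)] A solution of $\dot z=F(z,\tw)$ with $d(z(0),x(0))\le\eps$ satisfies $r(z,\tw)<\delta$ and $d(z,x)\le\rho$ for all $t\ge0$.
\item[(b)] A $C^1$ curve with $|\dot z-F(z,\tw)|\le\eta$ and $r(z,\tw)\le3\delta$ on $[0,T_0]$ satisfies $d(z(T_0),x(T_0))\le\eps$.
\item[(c)] A second motion with $|w'-w|\le\eta$ on $[0,T]$ satisfies $d(x'(T),x(T))\le\eps/4$.
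\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\subsection{Necessary Conditions}

The first two items below are standard in substance. The third is a further topological restriction, which survives the addition of one bit.

\begin{prop}\label{prop:lower}
Let $F$ be a local observer.
\begin{itemize}
\item[(i)] If $F$ has a globalization, the plant is detectable.
\item[(ii)] If $M$ is compact, $F$ has no globalization with one mode.
\item[(iii)] Let $M=K$ be compact and orientable, with $\chi(M)\neq0$. Suppose that $\U$ contains a constant input $u_0$ with $f(\cdot,u_0)=0$. Then $F$ has no globalization with two modes.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Global Observer on $M$}\label{sec:global}

Let $F$ be a local observer of a detectable plant. We treat two cases together.
\begin{itemize}
\item In \emph{Case I}, $\chi(M_0)=0$ and the sensor is never blind. Two modes are used.
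\item In \emph{Case II}, nothing more is assumed. Three modes are used.
\end{itemize}
Fix the constants of Proposition~\ref{prop:est}. In Case I, take $\delta$ so small that $\{z:r(z,a)>5\delta\}$ is nonempty for every $a\in W$, which is possible since $W$ is compact.

We use one standard fact repeatedly. On a connected manifold of dimension at least two, any finite list of distinct points can be mapped to any other list of as many distinct points by a compactly supported diffeomorphism~\cite{MV}.

\subsection{Expelling Vector Field}

In Case I, let $X_0$ be a nowhere vanishing vector field on $M_0$, which exists by Hopf's theorem. In Case II, let $X_0$ be the gradient of a Morse function. With $\gamma$ denoting the coordinate on $\R^\ell$, put
\[
X=\big(X_0,\,-(1+|\gamma|^2)\gamma\big).
\]
Every trajectory enters the compact set $M_1=M_0\times\{|\gamma|\le1\}$ within time $1/2$.

A \emph{box} is a compact subset of a chart, of the form $\{(s,\xi):0\le s\le4,\ |\xi|\le1\}$, in which $X=\partial/\partial s$. After multiplying $X$ by a positive constant, we can find boxes $Q_1,\dots,Q_J$ with $J\ge1$, closed coordinate balls about the zeros of $X$, all pairwise disjoint, and $H>0$ with the following property.
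\begin{itemize}
\item[(H)] Within time $H$, each trajectory of $X$ enters the interior of one of the balls, or crosses a whole box along a line with $|\xi|<1/2$.
\end{itemize}

In Case II, every trajectory converges to one of finitely many zeros. Compactness of $M_1$ gives (H), and one box is placed anywhere outside the balls.

In Case I there are no balls, and we build disjoint cross sections as in~\cite{BW}. Take finitely many charts $(-1,1)\times\R^{n-1}$, in each of which $X$ is a constant positive multiple of $\partial/\partial s$, such that the sets $\{s<0,\ |\xi|<1\}$ cover $M_1$. Treat the charts in turn. For $|\xi|\le1$, the segment $(0,1)\times\{\xi\}$ meets the transversal discs already chosen in a discrete set. Hence some small closed disc, centered on this segment and lying in a level set of $s$, misses them. Select finitely many such discs whose concentric open discs of half the radius project onto a cover of $\{|\xi|\le1\}$, and shift them slightly to distinct levels. At the end, the discs are pairwise disjoint, and every trajectory meets a half-radius disc in bounded time. Flowing the discs for a short time and rescaling $X$ gives the boxes.

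\subsection{Gates and Tracks}

Choose $\sigma\in(0,\eta/12]$ such that
\begin{align}
\begin{split}
|F(z,w)-F(z,w')|&\le\eta/2,\\
|r(z,w)-r(z,w')|&\le\delta/2,
\end{split}\label{eq:sigma}
\end{align}
whenever $d(z,K)\le1$, both $w$ and $w'$ are within distance $1$ of $W$, and $|w-w'|\le11\sigma$. Choose a finite subset of $W$ that comes within $\sigma$ of every point of $W$, and call its elements \emph{letters}. Set $\nu=\sigma/4$. Choose an integer $N\ge1$ and $\theta\in(0,1/4)$ such that, with $\tau=T/N$,
\begin{align}
4L\tau\le\sigma/2,\qquad 3L\theta T\le\min\{\sigma,\eps/4\}. \label{eq:tau}
\end{align}

Gates are the places where the flow of $X$ can be left. They are defined by levels, and each such gate $g$ carries a letter $a_g$.
\begin{itemize}
\item In each box, and for each letter $a$, the disc $\{s=s_a,\ |\xi|\le3/4\}$ is a gate of level $0$ with letter $a$. The numbers $s_a\in(1,3/2)$ are distinct.
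\item Each gate $g$ of level $k<N$ has a \emph{track}, the segment $\{\xi=\xi_g\}$ of $Q_1$. The points $\xi_g$ are distinct and satisfy $|\xi_g|<1/2$. The \emph{target} of $g$ is the point $p_g=(2,\xi_g)$.
\item For each letter $a$ with $|a-a_g|\le5\sigma$, this gate $g$ has one \emph{child}, a gate of level $k+1$ with letter $a$. The children are distinct points on the track of $g$, with $|s-3|<\theta$.
\end{itemize}
Gates of level $N$ are called \emph{exits}. In Case II, the balls about the zeros of $X$ are additional gates, called \emph{idle}. They have no letter and no track. Their targets are distinct points of $Q_1$ with $s=1/2$ and $|\xi|<1/2$.

An exit $g$ and its ancestors determine letters $a_0,\dots,a_N$, ordered by level. A motion is \emph{compatible} with $g$ if
\begin{align}
|w(k\tau)-a_k|\le5\sigma,\qquad k=0,\dots,N. \label{eq:compat}
\end{align}
If a compatible motion exists, select one and let $x_g=x(T)$. Otherwise, let $x_g$ be the initial state of a motion with $w(0)=a_g$.

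Next, we join each gate to its target. The gates are disjoint compact convex subsets of charts, so their complement is connected, as $n\ge2$. Choose disjoint open convex neighborhoods of the gates. For each gate other than an exit, choose a point of its neighborhood outside the gate, and move these points to the targets by a compactly supported diffeomorphism of the complement. The images of the neighborhoods are disjoint open sets with coordinates $\zeta_g$ ranging over $\R^n$. We can arrange that each gate lies in $\{|\zeta_g|<1\}$, and that $\zeta_g(p_g)=0$ unless $g$ is an exit.

Finally, we move this picture into position. Define nonempty open sets $O_g$ as follows:
\begin{itemize}
\item for an exit, $O_g=\{z:d(z,x_g)<\eps/2\}$;
\item for any other gate in Case I, $O_g=\{z:r(z,a_g)>5\delta\}$;
\item for any other gate in Case II, $O_g=M$.
\end{itemize}
There is a compactly supported diffeomorphism of $M$ that maps each ball $\{|\zeta_g|\le2\}$ into $O_g$. To obtain it, send the centers to distinct points of the sets $O_g$, and precompose with radial contractions of the balls. Push $X$, the boxes, the gates and all coordinates forward by this map, keeping their names. Property (H) is preserved, and now
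\begin{align}
\{|\zeta_g|\le2\}\subset O_g. \label{eq:placed}
\end{align}

\subsection{Protection of the Tracks}

The observer should not abandon the nominal mode near the track of $g$ while $\tw$ is close to $a_g$. We arrange that it leaves this region very quickly, so that the jump can be postponed.

By \eqref{eq:sigma} and \eqref{eq:tau}, there is $\tau_1\in(0,\tau]$ with the following property when $|\tw-w|\le\nu$.
\begin{itemize}
\item[(R)] Along a curve with $r(z,\tw)\le3\delta$ and $|\dot z-F(z,\tw)|\le\eta$, the residual changes by less than $\delta$ in any time up to $\tau_1$.
\end{itemize}

Choose disjoint neighborhoods of the tracks. On the neighborhood of the track of $g$, put
\[
Z_g=F(\cdot,a_g)+c_g,
\]
where $c_g$ is constant in the coordinates $(s,\xi)$ and has Riemannian norm at most $\eta/2$. By Sard's theorem, $c_g$ can be chosen so that the first $\xi$-component of $Z_g$ has finitely many zeros on the track, and the $s$-component is nonzero at each of them. Then no integral curve of $Z_g$ stays on the track for a positive time.

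By compactness, for all small $\alpha>0$, no integral curve of $Z_g$ stays for time $\tau_1$ in the closure of the tube
\[
\TT_g=\{0<s<4,\ |\xi-\xi_g|<2\alpha\}.
\]
Take $\alpha$ so small that these closures lie in the chosen neighborhoods and in $\{|\xi|<1/2\}$.

Let $G_g$ be the closed $\alpha$-neighborhood of the gate $g$ in the box coordinates. For an idle gate, let $G_g$ be the ball itself. For $\alpha$ small, $G_g$ lies in $\{|\zeta_g|<1\}$ and contains no target. It also lies in $\{1<s<3/2\}$ at level $0$, and in $\{|s-3|<\theta\}$ at higher levels.

Choose $\alpha'\in(0,1)$ so that, for each gate other than an exit, the ball $\{|\zeta_g|\le\alpha'\}$ about its target lies in
\begin{align}
\{|s-2|<\theta,\ |\xi-\xi_g|<\alpha\}\subset Q_1, \label{eq:landing}
\end{align}
or in $\{0<s<1,\ |\xi|<1/2\}\subset Q_1$ if $g$ is idle. These balls miss all the sets $G_{g'}$.

Let $\phi_g(z,w)\in[0,1]$ be smooth and equal to one where
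\[
z\in\overline{\TT}_g,\qquad |w-a_g|\le10\sigma,\qquad r\ge2\delta.
\]
Take it supported where $z$ is in the chosen neighborhood of the track, $|w-a_g|<11\sigma$ and $r>\delta$. Define
\begin{align}
\tilde F=F+\sum_g\phi_g\,(Z_g-F).
\end{align}
Then $\tilde F=F$ on $\{r\le\delta\}$, and \eqref{eq:sigma} gives
\begin{align}
|\tilde F-F|\le\eta\quad\text{on }\{r\le3\delta\}. \label{eq:pert}
\end{align}

\subsection{Hybrid Observer}

Let $Y$ be a smooth vector field which, for each gate other than an exit, is given on $\{|\zeta_g|\le1\}$ by
\begin{align}
\dot\zeta_g=-\kappa\zeta_g,\qquad \kappa=\frac{\log(1/\alpha')}{\theta\tau}. \label{eq:Y}
\end{align}
It carries the estimate from a gate toward its target. Define the open sets
\begin{align*}
\PP&=\bigcup_g\ \TT_g\times\{|w-a_g|<10\sigma\},\\
\N&=\{r<2\delta\}\cup\big(\PP\cap\{r<3\delta\}\big),\\
\E&=\bigcup_g\ \{\alpha'<|\zeta_g|<1\}\times\{|w-a_g|<5\sigma\}.
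\end{align*}
The first union is over gates with tracks, and the last is over gates other than exits. Here and below, conditions on $w$ are omitted for idle gates.

In both cases, mode $1$ is defined by
\begin{align}
F_1=X/\tau,\quad \D_1=\bigcup_g\ G_g\times\{|w-a_g|\le3\sigma\}, \label{eq:mode1}
\end{align}
and $\C_1$ is the closure of the complement of $\D_1$. We say that $g$ \emph{fires} when a jump from mode $1$ occurs in $G_g$.

In Case I, \eqref{eq:sigma} and \eqref{eq:placed} give $r>4\delta$ on $\overline\E$, while $r\le3\delta$ on $\overline\N$. (If $d(z,K)>1$, the first inequality is immediate.) So one mode can carry both $\tilde F$ and $Y$. Choose a smooth $F_0$ with
\begin{align}
\begin{gathered}
F_0=\begin{cases}\tilde F&\text{if } r\le3\delta,\\ Y&\text{if } r\ge4\delta,\end{cases}\\
\C_0=\overline\N\cup\overline\E,\qquad \D_0=(\N\cup\E)^c.
\end{gathered}\label{eq:two}
\end{align}
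Every jump sets $q^+=1-q$.

In Case II, put
\begin{align}
\begin{aligned}
F_0&=\tilde F,& \C_0&=\overline\N,& \D_0&=\N^c,\\
F_2&=Y,& \C_2&=\overline\E,& \D_2&=\E^c.
\end{aligned}\label{eq:three}
\end{align}
Modes $0$ and $2$ jump to mode $1$. Mode $1$ jumps to mode $0$ at an exit, and to mode $2$ at any other gate.

\begin{prop}\label{prop:main}
Let $F$ be a local observer of a plant as in Section II. Then $F$ has a globalization if and only if the plant is detectable. For a detectable plant:
\begin{itemize}
\item[(i)] the observer \eqref{eq:mode1}, \eqref{eq:three} is a globalization with three modes;
\item[(ii)] if $\chi(M_0)=0$ and the sensor is never blind, the observer \eqref{eq:mode1}, \eqref{eq:two} is a globalization with two modes.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

On any compact $M$, the plant with $f=0$, $K=M$ and $h$ an embedding is detectable and never blind, and gradient descent on $|y-h(z)|^2$ is a local observer for it. Propositions~\ref{prop:lower} and~\ref{prop:main} therefore give an exact count. On a compact connected orientable manifold of dimension at least two, the least number of modes that serves all local observers of all detectable, never blind plants is
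\[
2\quad\text{if }\chi(M)=0,\qquad\qquad 3\quad\text{if }\chi(M)\ne0.
\]

\section{Examples}

\subsection{Attitude Estimation from Partial Measurements}

Let $M=K=\SO$, with the bi-invariant metric $|R\hat\xi|=|\xi|$, where $\hat\xi v=\xi\times v$. Consider
\[
\dot R=R\hat\Omega,\qquad y=h(R,u),
\]
where $u\in\U$ includes the angular velocity $\Omega$. The smooth sensor $h$ is arbitrary, so scalar measurements are included. For $k_R>0$, the gradient filter is
\begin{align}
\dot{\bar R}=\bar R\hat\Omega-k_R\grad_{\bar R}\tfrac12|y-h(\bar R,u)|^2. \label{eq:grad}
\end{align}
For unit directions $v_i(t)$ and weights $k_i>0$, the choice $h=(\sqrt{k_i}\,R^\T v_i)_i$ makes \eqref{eq:grad} the complementary filter of~\cite{Mahony}.

\begin{prop}\label{prop:att}
Suppose that there are $T,\mu>0$ such that any two motions with the same input satisfy
\begin{align}
\int_0^T|h(R,u)-h(R',u)|^2dt\ge\mu\|R(0)-R'(0)\|_F^2. \label{eq:UO}
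\end{align}
Then \eqref{eq:grad} has a globalization satisfying \eqref{eq:GES}, with two modes if the sensor is never blind and with three otherwise.

For one or more direction measurements, \eqref{eq:grad} is a local observer with a two-mode globalization satisfying \eqref{eq:GES} if and only if, for some $T,\mu>0$ and all $u\in\U$,
\begin{align}
\int_0^T\sum_ik_i\big(I-v_iv_i^\T\big)\,dt\ \ge\ \mu I. \label{eq:PE}
\end{align}
\end{prop}

\begin{proof}
Condition \eqref{eq:UO} implies detectability. By bi-invariance, $E=\bar RR^\T$ follows the gradient flow of $\frac{k_R}2|h(ER,u)-h(R,u)|^2$. Its linearization at $E=I$ is $\dot\xi=-k_RA^\T A\xi$, where $A(t)$ is the derivative of $\xi\mapsto h(\exp(\hat\xi)R(t),u(t))$ at zero.

Put $R'=\exp(s\hat\xi)R$ in \eqref{eq:UO} and let $s\to0$. This gives $\int_t^{t+T}A^\T A\ge2\mu I$ for all $t$. Since $A$ is uniformly bounded, the linearization is exponentially stable with constants independent of the motion~\cite{Anderson}. The remainder is uniformly quadratic, so \eqref{eq:grad} is a local observer with exponential $\beta$. As $\chi(\SO)=0$, Proposition~\ref{prop:main} applies.

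A direction sensor is never blind. Two motions with the same input differ by a constant rotation, say of angle $\vartheta$ about a unit axis $e$. Then
\begin{align*}
|R^\T v_i-R'^\T v_i|^2&=4\sin^2(\vartheta/2)\,e^\T(I-v_iv_i^\T)e,\\
\|R-R'\|_F^2&=8\sin^2(\vartheta/2).
\end{align*}
Thus \eqref{eq:PE} implies \eqref{eq:UO}, with $\mu/2$ in place of $\mu$.

Conversely, a globalization implies detectability. Take the corresponding $T$ for $\eps=1$. If the matrix in \eqref{eq:PE} had a null vector $e$, two motions differing by a half turn about $e$ would have the same signal on $[0,T]$, which is impossible. So the matrix is positive definite for each input, and uniformly so by compactness of $\U$.
\end{proof}

A constant gyro bias in a known compact set $\Gamma$ is covered by taking $M=\SO\times\R^3$ and $K=\SO\times\Gamma$. If attitude and bias are detectable, two modes make any local observer on this six-dimensional space global.

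In contrast, consider the reduced attitude $\dot x=x\times\Omega$, $y=x$, on $M=K=\Sph^2$, with $\Omega\equiv0$ admissible. Since $\chi(\Sph^2)=2$, every local observer needs exactly three modes.

\subsection{Differentially Observable Systems}

\begin{prop}
Suppose that the plant has no input, and that for some $k$ the map $(h,L_fh,\dots,L_f^kh)$ is injective on $K$ and an immersion at each point of $K$. For every $\lambda>0$, there is a hybrid observer on $M$ with three modes that satisfies \eqref{eq:GES}. If $\chi(M_0)=0$, two modes suffice.
\end{prop}

\begin{proof}
Injectivity gives detectability and excludes a blind sensor. The local observer is the one of~\cite{SP2}, which we recall. Let $\varphi_t$ be the flow of a complete vector field that agrees with $f$ near $K$, and put
\[
P_x(v,v)=\int_{-1}^0e^{3\lambda t}\,|d(h\circ\varphi_t)_xv|^2\,dt.
\]
The immersion property makes $P$ positive definite near $K$. Differentiating along the flow gives $L_fP\le dh^\T dh-3\lambda P$. Take $F=f+P^{-1}dh^\T(y-h)$ near $K$, and extend it smoothly. Along a motion, the linearized error $v$ satisfies
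\[
\tfrac{d}{dt}P(v,v)=L_fP(v,v)-2|dh\,v|^2\le-3\lambda P(v,v).
\]
By compactness of $K$, $F$ is a local observer with rate $\lambda$. Apply Proposition~\ref{prop:main}.
\end{proof}

No convexity condition is involved. On a compact manifold, the hypothesis holds for a generic vector field with a generic scalar output~\cite{Takens}.

\section{Conclusions}

For plants with bounded states and bounded Lipschitz inputs, detectability is the only obstacle to making a local observer global by logic. One nominal mode and two further modes always suffice, and on compact orientable manifolds the Euler characteristic decides whether one of them can always be dropped for sensors that are never blind.

These are existence results. The number of gates can grow exponentially with $N$, the expelling flows are fast, the estimate may travel far from the true state during the transient, and the guaranteed noise level $\nu$ may be small. Finding simple designs with the same state space, in particular for a single direction on $\SO$, is left open.

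\appendices

\section{Proof for Proposition~\ref{prop:est}}\label{app:est}

\paragraph{Approximate Motions}
We first show that for each $\eps'>0$ there are $T',\eta'>0$ such that, along any motion, a $C^1$ curve with
\begin{align}
|\dot z-f(z,u)|\le\eta',\quad r(z,w)\le\eta'\quad\text{on }[0,T'] \label{eq:approx}
\end{align}
satisfies $d(z(T'),x(T'))\le\eps'$.

Take $T'$ from detectability with accuracy $\eps'/2$. If no $\eta'$ works, there is a sequence of counterexamples with $\eta'\to0$. The curves, states and inputs are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly on $[0,T']$, with limiting input in $\U$. The limiting curve solves \eqref{eq:plant}, lies in $K$, and has the same signal as the limiting motion. Their final distance is at least $\eps'$, a contradiction.

\paragraph{Choice of Constants}
Let $T_1,\eta_1$ correspond to $\eps'=\rho$. By \eqref{eq:cons} and compactness, $F(z,w)-f(z,u)\to0$ as $r(z,w)\to0$, uniformly for $w\in W$. Hence, for small $\delta$ and any $\eta\le\delta$, a curve satisfying the inequalities in (b) on $[0,T_1]$ satisfies \eqref{eq:approx} with $\eta_1$. It follows that $d(z(T_1),x(T_1))\le\rho$.

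Fix such a $\delta$. Choose $\eps_1\le\rho$ so that $d(z,x)\le\eps_1$ and $|\tw-w|\le\eps_1$ imply $r(z,\tw)<\delta$. Then choose $\eps\le\eps_1$ and $T_2>0$ with
\[
\beta(\eps,0)\le\eps_1/2,\qquad \beta(\rho,T_2)\le\eps/2.
\]
By Gronwall's inequality on a compact neighborhood of $K$, there is $\eta\le\min\{\delta,\eps_1\}$ with the following property. A curve that starts within $\rho$ of $x(0)$ and satisfies $|\dot z-F(z,\tw)|\le\eta$ stays, on $[0,T_2]$, within $\eps/2$ of the solution of $\dot z=F(z,w)$ from the same point.

This gives (b) with $T_0=T_1+T_2$. In (a), the error is at most $\eps_1$ on $[0,T_2]$ and at most $\eps$ at $T_2$, so the claim follows by iteration. For (c), apply \eqref{eq:approx} with $\eps'=\eps/4$ and $z=x'$, put $T=T'$, and decrease $\eta$ if necessary. \hfill$\square$

\section{Proof for Proposition~\ref{prop:lower}}\label{app:lower}
\setcounter{paragraph}{0}

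Throughout, $\tw=w$.

\paragraph{Detectability}
If two motions have the same signal on $[0,T]$, an observer solution on that interval is a solution for both. For $T\ge T_*$, \eqref{eq:conv} gives $d(x(T),x'(T))\le2\beta(\rho,T-T_*)$, which proves (i).

\paragraph{One Mode}
With one mode, a solution that meets $\D_0$ could jump forever, contrary to (G2). So all solutions follow the differential equation \eqref{eq:flow}. Since $M$ is compact, the map $z(0)\mapsto z(t)$ is onto $M$ for each $t$. This contradicts \eqref{eq:conv} and proves (ii).

\paragraph{Two Modes}
Suppose that a two-mode globalization exists, and apply the input $u_0$. Let $\pi(z,x)=z$, and consider the two sections
\[
S_q(z,x)=F_q\big(z,h(x,u_0),u_0\big),\qquad q=0,1,
\]
of the oriented bundle $\pi^*TM$ over $M\times M$. At a common zero, the estimate is stationary in either mode, and so is the plant. By \eqref{eq:conv}, every common zero lies on the diagonal $\Delta$.

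Near $\Delta$, the section $S_0$ is the local observer, by (G1). It vanishes on $\Delta$ and, by \eqref{eq:local}, nowhere else in a neighborhood of $\Delta$. Its zero set is therefore a disjoint union $\Delta\cup Z$, where $Z$ is compact and $S_1$ has no zero on $Z$.

Let $e=\pi^*e(TM)\in H^n(M\times M;\mathbb{Z})$ be the Euler class. Localizing it at the zeros of $S_0$ gives $e=e_\Delta+e_Z$. On the slice $M\times\{x\}$, which is transverse to $\Delta$, the zero $x$ is asymptotically stable, so its index is $(-1)^n$~\cite{KZ}. Hence $e_\Delta$ is Poincar\'e dual to $\pm\Delta$, and
\begin{align}
\langle e_\Delta\smile e,[M\times M]\rangle=\pm\langle e(TM),[M]\rangle=\pm\chi(M). \label{eq:euler}
\end{align}

The class $e_Z$ comes from cohomology relative to the complement of $Z$. The class $e$ comes from cohomology relative to the complement of the zero set of $S_1$. These two open sets cover $M\times M$, so $e_Z\smile e=0$. Also $e\smile e=0$, since it is pulled back from $H^{2n}(M)=0$. Thus $e_\Delta\smile e=0$, and \eqref{eq:euler} gives $\chi(M)=0$. This proves (iii). \hfill$\square$

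\section{Proof for Proposition~\ref{prop:main}}\label{app:main}
\setcounter{paragraph}{0}

Necessity is Proposition~\ref{prop:lower}(i), and (G1) holds by construction. To prove (G2), fix a motion, a signal with $|\tw-w|\le\nu$, and a maximal solution. By \eqref{eq:tau}:
\begin{itemize}
\item[(S)] On any interval $[t,t+4\tau]$, $\tw$ changes by at most $\sigma$. If $a$ is a letter nearest to $w(t)$, then $|\tw-a|<2\sigma$ on that interval.
\end{itemize}

\paragraph{Continuation of Solutions}
Outside a compact set, flow is possible only in mode $1$, and there it decreases $|\gamma|$. This gives the bound $B_*$ and excludes finite escape. At any state, either a jump is allowed, or $(z,\tw)$ lies in the open set $\D_q^c\subset\C_q$ and flow is possible. Hence a maximal solution with finitely many jumps exists for all $t\ge0$.

Between jumps, a flowing solution is in one of three \emph{phases}:
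\begin{itemize}
\item a \emph{nominal} phase, following $\tilde F$ in $\overline\N$;
\item an \emph{expelling} phase, following $X/\tau$ in mode $1$;
\item a \emph{transfer} phase, following $Y$ in $\overline\E$.
\end{itemize}
In Case I, mode $0$ cannot flow from $\overline\N$ to $\overline\E$ or back, as these closed sets are disjoint.

\paragraph{Duration of the Phases}
Call the solution \emph{locked} once $q=0$ and $d(z,x)\le\eps$. By Proposition~\ref{prop:est}(a), (G1) and uniqueness for the flow, it then follows $F$ forever, with $r<\delta$ and $d(z,x)\le\rho$. By \eqref{eq:pert} and Proposition~\ref{prop:est}(b), a nominal phase that lasts for time $T_0$ is locked.

Suppose that an expelling phase enters a box at $s=0$ with $|\xi|<1/2$. By (S), it would reach the interior of $\D_1$ at one of the gates of level $0$, and flow is impossible there. So a gate fires before $s=3/2$. The interior of an idle gate also forces a jump. By (H), each expelling phase lasts at most $H\tau$.

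By \eqref{eq:Y}, each transfer phase lasts at most $\theta\tau$.

\paragraph{From a Gate to Its Child}
Let a gate $g$, other than an exit, fire at time $t$. After the jump, the state lies in $\E$. By (S), $|\tw-a_g|\le4\sigma$ during the transfer phase. So this phase can end only at $|\zeta_g|=\alpha'$, where the mode returns to $1$.

If $g$ is idle, the estimate is then upstream of the level $0$ gates of $Q_1$, and by (S) one of them fires next.

Otherwise, the estimate lies in the set \eqref{eq:landing}. The only gates ahead of it in $Q_1$ are the children of $g$, and its line passes through the interior of each. Let $a$ be a letter nearest to $w(t)$. Then $|a-a_g|\le\sigma+\nu+3\sigma\le5\sigma$, so $g$ has a child with letter $a$. By (S), that child cannot be passed. Hence the next gate to fire is a child of $g$. Adding the durations of the two phases, its firing time $t'$ satisfies
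\begin{align}
(1-2\theta)\tau\le t'-t\le(1+3\theta)\tau. \label{eq:stage}
\end{align}
Consequently, any firing begins a chain of at most $N+2$ firings that ends at an exit.

\paragraph{Complete Chains}
Suppose that a chain contains a gate of level $0$. Let $t_0,\dots,t_N$ be the firing times at levels $0,\dots,N$, let $a_0,\dots,a_N$ be the letters, and let $g$ be the exit. By \eqref{eq:stage}, $|t_k-t_0-k\tau|\le3\theta T$. Then \eqref{eq:tau} gives
\[
|w(t_0+k\tau)-a_k|\le\sigma+\nu+3\sigma\le5\sigma.
\]
So the true motion, shifted by $t_0$, is compatible with $g$.

The signals of two compatible motions differ by at most $10\sigma+2L\tau\le\eta$ on $[0,T]$. Using \eqref{eq:placed}, Proposition~\ref{prop:est}(c) and \eqref{eq:tau},
\begin{align*}
d(z(t_N),x(t_N))&\le d(z(t_N),x_g)+d(x_g,x(t_0+T))\\
&\quad+d(x(t_0+T),x(t_N))\\
&\le\eps/2+\eps/4+\eps/4=\eps.
\end{align*}
The solution is therefore locked when the exit fires.

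\paragraph{Leaving the Nominal Phase}
A chain that begins above level $0$ may end with a wrong estimate. We show that the next chain, if there is one, contains a gate of level $0$.

When any exit $g$ fires, $z$ is within $\eps/2$ of $x_g$. Also, $\tw$ is within $8\sigma\le\eta$ of the signal of a motion at an instant when its state is $x_g$. Proposition~\ref{prop:est}(a), applied at that instant, gives $r(z,\tw)<\delta$. So a nominal phase begins.

We claim that $r<3\delta$ throughout this phase. Otherwise, there are $t'<t$ with $r=2\delta$ at $t'$, $r=3\delta$ at $t$, and $r>2\delta$ on $(t',t]$. Since $\overline\N\subset\{r\le2\delta\}\cup\overline\PP$, the state lies in $\overline\PP$ on $[t',t]$. The closed tubes are disjoint, so $z$ stays in a single $\overline\TT_{g'}$, and there $\phi_{g'}=1$. Thus $z$ is an integral curve of $Z_{g'}$, and the choice of $\alpha$ gives $t-t'<\tau_1$. This contradicts (R).

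If the phase ends, it ends outside $\N$ with $r<3\delta$. The following expelling phase therefore begins outside $\PP$.

Suppose that the next gate to fire is a child of some gate $g'$. At that moment, $z\in\TT_{g'}$ and $|\tw-a_{g'}|\le8\sigma$. Follow the expelling phase backward along its line in $Q_1$. There are two possibilities.
\begin{itemize}
\item The phase began on this line inside $\TT_{g'}$. This was at most $4\tau$ earlier, when $|\tw-a_{g'}|\le9\sigma$ by (S). So it began in $\PP$, which has been excluded.
\item The phase passed through $s=0$. Then a gate of level $0$ would have fired first.
\end{itemize}
Both are impossible, so the next gate to fire is idle or of level $0$. In either case, its chain contains a gate of level $0$.

\paragraph{Stability Proof}
From any initial state, the solution locks or some gate fires, within a uniformly bounded time. The resulting chain ends at an exit. Within a further time $T_0$, the solution locks or leaves the nominal phase. In the latter case, the second chain contains a gate of level $0$, and the solution locks at its exit.

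There are at most $2(N+2)$ firings, each preceded by at most one jump into mode $1$. Hence there are at most $J_*=4N+8$ jumps. Each phase before locking lasts at most $\max\{T_0,H\tau,\theta\tau\}$, which gives a uniform $T_*$. This proves (G2). \hfill$\square$

\end{document}
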